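\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\indent Theorem}
\newtheorem{lemma}{\indent Lemma}
\newtheorem{proposition}{\indent Proposition}
\newtheorem{definition}{\indent Definition}
\newtheorem{assumption}{\indent Assumption}
\newtheorem{problem}{\indent Problem}
\newtheorem{remark}{\indent Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cost}{\operatorname{cost}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\Zo}{Z^{\mathrm{out}}}
\newcommand{\Zi}{Z^{\mathrm{in}}}
\newcommand{\Rlo}{\underline{\mathcal R}}
\newcommand{\Rup}{\overline{\mathcal R}}
\newcommand{\sA}{\mathsf A}
\newcommand{\sD}{\mathsf D}
\newcommand{\sM}{\mathsf M}
\newcommand{\sS}{\mathsf S}

\begin{document}
\title{Reference-free collective tomography: exact asymptotic precision for commuting or sufficiently noisy full-rank devices, and a sharp efficiency threshold}
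\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Collective tomography sends an entangled probe through several copies of an unknown device and measures the outputs jointly. For states, the best asymptotic mean squared error (MSE) is given by the Holevo bound. We seek the corresponding limit for detectors and processes when no noiseless reference system is available. We consider smooth models of finite-dimensional, full-rank devices with any number of parameters. We define a constant $\mathcal C$ by an optimization over a single use of the device, and show that spin-squeezed probes asymptotically attain the MSE $\mathcal C/N$ with $N$ uses. We then prove that $\mathcal C$ is the exact local asymptotic minimax constant, against arbitrarily entangled probes and classical feedback, in three cases: detectors with commuting elements, detectors of efficiency at most $1/2$, and processes whose process matrix is within relative spectral distance $2/5$ of the completely depolarizing one. For detectors of efficiency at most $\eta<1$, other probes improve on $\mathcal C$ by at most the factor $\max_{k\ge1}k\eta^{k-1}$, and this factor is best possible for every $\eta$. The threshold $1/2$ is sharp already for qubit detectors.
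\end{abstract}

\section{Introduction}
Models of quantum states, detectors and processes are obtained from data by quantum state tomography (QST), quantum detector tomography (QDT) and quantum process tomography (QPT). In all three tasks the mean squared error (MSE) typically decays as $1/N$ in the number $N$ of uses of the device. The constant in front of $1/N$ is therefore what distinguishes a good experiment from a poor one.

For QST with collective measurements, the optimal constant is the Holevo bound \cite{holevo,hm,kg,yfg}. For QDT, Ref.~\cite{das} introduced quantum Cram\'er--Rao bounds and proved attainability for one-parameter models that are diagonal in a fixed basis. It also observed that entangled probes can help, and left their role for further study. Optimal orders of growth in the dimension have been obtained for individual probes \cite{zrk} and for protocols with a reference system \cite{mb}. For processes, the bounds of \cite{fi,dkg} are asymptotically attainable for one parameter when a noiseless reference is available \cite{zj}, and multiparameter bounds are given in \cite{ad,ho}. These bounds remain valid without a reference, but then they need not be attainable \cite{dm}.

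Xiao \emph{et al.}~\cite{xiao} recently placed the three tasks in one collective framework. An entangled probe enters several copies of the device, the outputs are measured jointly, and no reference system is used. They proved $O(1/N)$ error bounds. For states they could compare their algorithms with a collective precision bound. For detectors they found a gap to the quantum bound of \cite{das}, and left its attainability open.

This raises the question of what replaces the Holevo bound in that framework. The difficulty is that the probe ranges over all states of arbitrarily many systems, and each copy of the device can act as an imperfect reference for the others. Exact answers are known for particular one-parameter problems, such as phase estimation under dephasing \cite{uk,dkg} or with bit-flip readout errors \cite{len}, where spin squeezing happens to meet the reference-assisted bound. Ref.~\cite{kcd} treats further qubit noise models using probes in the symmetric subspace. We are not aware of an earlier exact formula for general multiparameter models at the detectors and processes listed below.

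Our contributions are as follows. They concern finite-dimensional, full-rank devices and the local asymptotic minimax MSE.
\begin{enumerate}
\item[(i)] We define a single-use constant $\mathcal C$ that reduces to the Holevo bound for states. Spin-squeezed probes attain it for every such device (Theorem~\ref{thm:up}).
\item[(ii)] No reference-free protocol beats $\mathcal C$ at detectors with commuting elements, at detectors of efficiency at most $1/2$, or at processes in a neighborhood of the completely depolarizing process whose radius does not depend on the dimension (Theorem~\ref{thm:low}). The first class contains all two-outcome detectors.
\item[(iii)] Over all detector models of efficiency at most $\eta$, the supremum of the factor by which $\mathcal C$ can be beaten is exactly $\max_{k\ge1}k\eta^{k-1}$ (Theorem~\ref{thm:sharp}). It exceeds one precisely when $\eta>1/2$.
\end{enumerate}
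The main new tool is Lemma~\ref{lem:round}, which converts an arbitrary entangled experiment into a list of single-use experiments.

Section~\ref{sec:form} formulates the problem. Section~\ref{sec:alg} constructs the protocol, Section~\ref{sec:opt} proves the converse, and Section~\ref{sec:sharp} proves its sharpness. Section~\ref{sec:ex} gives examples and Section~\ref{sec:con} concludes. Auxiliary lemmas are in the Appendix.

Notation: $\|\cdot\|$ is the Euclidean or Frobenius norm, $\|\cdot\|_1$ the trace norm and $\|\cdot\|_\infty$ the spectral norm. The operations $\Re$ and $\Im$ act entrywise. Inequalities between Hermitian matrices refer to the semidefinite order, and $\ii=\sqrt{-1}$.

\section{Problem formulation}\label{sec:form}
\subsection{Preliminary knowledge}
Let $\mathcal B$ be $\mathbb C^{L\times L}$ or its diagonal subalgebra, and let $\tau=\Tr/L$. A \emph{device} is a unital completely positive map $\Phi:\mathcal B\to\mathbb C^{d\times d}$. This covers the three tasks.
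\begin{itemize}
\item A state $\rho$ has $d=1$ and $\Phi(O)=\Tr(\rho O)$.
\item A detector is a positive-operator-valued measure (POVM) $\{P_l\}_{l=1}^L$. Here $\mathcal B$ is diagonal and $\Phi(O)=\sum_lO(l)P_l$.
\item A trace-preserving process $\mathcal E$ has $\Phi=\mathcal E^\dagger$ and process matrix $X=\sum_{j,k}\mathcal E(|j\rangle\langle k|)\otimes|j\rangle\langle k|$. The completely depolarizing process has $X=I/L$.
\end{itemize}
The device has \emph{full rank} if $\rho>0$, all $P_l>0$, or $X>0$, respectively. Equivalently, for some device $\Phi'$ and some $c\in(0,1)$,
\begin{equation}\label{eq:full}
\Phi=c\,\tau(\cdot)I+(1-c)\Phi'.
\end{equation}
The \emph{efficiency} of a detector is
\begin{equation}
\eta(P)=1-\sum_l\lambda_{\min}(P_l).
\end{equation}
A detector that ignores its input with probability $1-\eta$, for example through loss, has $\eta(P)\le\eta$. Every full-rank detector has $\eta(P)<1$.

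\subsection{Reference-free collective tomography}
\begin{assumption}\label{ass}
The family $\Phi_\theta$ is continuously differentiable near $\theta_0\in\mathbb R^p$. At $\theta_0$, the device has full rank and $\partial_1\Phi,\dots,\partial_p\Phi$ are linearly independent.
\end{assumption}

In \emph{full tomography}, $\theta$ consists of Frobenius-orthonormal affine coordinates. Then $\|\hat\theta-\theta\|^2$ is $\|\hat\rho-\rho\|^2$, $\sum_l\|\hat P_l-P_l\|^2$ or $\|\hat X-X\|^2$, as in \cite{xiao}. An MSE with weight matrix $W>0$ is covered by using the parameter $W^{1/2}\theta$. Quantities are evaluated at $\theta_0$ unless stated otherwise.

A \emph{protocol} proceeds in rounds. Each round specifies a number $n\ge1$, a state $\sigma$ on $(\mathbb C^d)^{\otimes n}$, and a finite POVM $\{G_y\}\subset\mathcal B^{\otimes n}$. It returns $y$ with probability $\Pr_\theta(y)=\Tr[\sigma\,\Phi_\theta^{\otimes n}(G_y)]$. The choices may be randomized and may depend on earlier outcomes. At most $N$ uses are made in total, and $n=N$ is allowed. No quantum system bypasses the device or is kept between rounds.

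\begin{problem}
Determine the local asymptotic minimax constants
\begin{equation}
\Rlo=\lim_{r\downarrow0}\liminf_{N\to\infty}\;N\inf_{\text{protocols},\,\hat\theta}\;\sup_{\|\theta-\theta_0\|\le r}\E_\theta\|\hat\theta-\theta\|^2
\end{equation}
and $\Rup$, defined in the same way with $\limsup$. When they agree, we write $\mathcal R$.
\end{problem}

The \emph{response} of a statistic $g\in\mathbb R^p$ is the matrix $(\partial_b\E_\theta g_a)_{ab}$.

\subsection{Single-use designs}
A \emph{list} is a finite family of weights $q_m\ge0$, states $\omega_m$ on $\mathbb C^d$, and Hermitian observables $O_m^1,\dots,O_m^p\in\mathcal B$. It is a \emph{design} if $\sum_mq_m\le1$. Its response $R$ and its two moment matrices are
\begin{equation}
\begin{gathered}
R_{ab}=\sum_mq_m\Tr[\omega_m\,\partial_b\Phi(O_m^a)],\\
\Zo_{ab}=\sum_mq_m\Tr[\omega_m\Phi(O_m^aO_m^b)],\qquad
\Zi_{ab}=\sum_mq_m\Tr[\omega_m\Phi(O_m^a)\Phi(O_m^b)].
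\end{gathered}
\end{equation}

\begin{definition}
The cost of a list is
\begin{equation}\label{eq:cost}
\cost=\Tr(\Zo-\Zi)+\|\Im\Zo\|_1+\|\Im\Zi\|_1 .
\end{equation}
Let $\phi_\theta(R)$ be the infimum of the cost over designs with response $R$, both computed at $\theta$. We set $\mathcal C(\theta)=\phi_\theta(I)$ and $\mathcal C=\mathcal C(\theta_0)$.
\end{definition}

The first term in \eqref{eq:cost} is the noise added by the device. The second is the price of measuring noncommuting output observables together, and it vanishes for detectors. The third is the price of squeezing noncommuting input observables together.

For Hermitian $Z$, the least trace of a real symmetric $V\ge Z$ is $\Tr Z+\|\Im Z\|_1$ \cite{holevo}. Hence
\begin{equation}\label{eq:UV}
\cost=\min\{\Tr(V-U):\ V\ge\Zo,\ U\le\Zi,\ U,V\text{ real symmetric}\}.
\end{equation}
Adding a multiple of $I$ to any $O_m^a$ leaves $R$ unchanged and adds the same real matrix to $\Zo$ and $\Zi$, so the cost is unchanged. For $d=1$ we may thus center the observables, which gives $\Zi=0$. Replacing them by $\sum_mq_mO_m^a$ does not increase $\Zo$, so $\mathcal C$ is then the Holevo bound.

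The Schwarz inequality for $\Phi$ gives $\Zo\ge\Zi$, so costs are nonnegative. The cost is subadditive under concatenation of lists, homogeneous of degree one in the weights, and homogeneous of degree two in the observables. By linear independence of the derivatives, every real $R$ occurs at $\theta_0$. Thus $\phi_{\theta_0}$ is finite and convex, with $\phi_{\theta_0}(\lambda R)=\lambda^2\phi_{\theta_0}(R)$. It follows that $\sqrt{\phi_{\theta_0}}$ is a seminorm.

\subsection{The incompatibility ratio}
Fix a Hermitian basis $\{E_i\}$ of $\mathcal B$ and put $F_i=\Phi(E_i)$. A \emph{readout} is a finite POVM $\{Q_x\}$ on $\mathbb C^d$ with real numbers $t_x(i)$ such that $F_i=\sum_xt_x(i)Q_x$ for all $i$. It is an unbiased joint measurement of the $F_i$. Define block matrices with $d\times d$ blocks
\begin{equation}
\sA_{ij}=F_iF_j,\qquad \sD_{ij}=\Phi(E_iE_j),\qquad \sS_{ij}=\sum_xt_x(i)t_x(j)Q_x .
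\end{equation}
Stinespring's theorem gives $0\le\sA\le\sD$ and $\sA\le\sS$. A block matrix $\sM$ is \emph{symmetric} if $\sM_{ij}=\sM_{ji}=\sM_{ij}^\dagger$. Such matrices also appear in the Nagaoka--Hayashi bound \cite{conlon}.

\begin{definition}
The \emph{incompatibility ratio} $\kappa(\Phi)$ is the infimum of the $\kappa\in[0,1)$ for which some readout and some symmetric $\sM$ satisfy
\begin{equation}\label{eq:kappa}
\sA\le\sM\le\sD,\qquad \sS-\sA\le\kappa(\sM-\sA).
\end{equation}
If there is no such $\kappa$, we set $\kappa(\Phi)=1$. For $\kappa\in[0,1)$, let
\begin{equation}
\gamma(\kappa)=\max_{k=1,2,\dots}k\kappa^{k-1}\qquad(0^0=1).
\end{equation}
\end{definition}

The function $\gamma$ is continuous and nondecreasing, and $\gamma(\kappa)=1$ if and only if $\kappa\le1/2$. The ratio $\kappa(\Phi)$ does not depend on the basis, because a change of basis acts by a real congruence.

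We often use a \emph{standard basis}, in which $E_0=I$ and $E_1,\dots,E_\nu$ are traceless with $\tau(E_iE_j)=\delta_{ij}$. Take $t_x(0)=1$. Then $\sA$, $\sS$, $\sD$ and every $\sM$ between $\sA$ and $\sD$ have the same zeroth row and column. So \eqref{eq:kappa} is a condition on the \emph{reduced} matrices with $i,j\ge1$.

\begin{proposition}\label{prop}
\begin{enumerate}
\item[(a)] If the $F_i$ commute, then $\kappa(\Phi)=0$. This includes all states and all detectors with commuting elements.
\item[(b)] Every detector has $\kappa\le\eta(P)$.
\item[(c)] The ratio of a process $\rho\mapsto\sum_l\Tr(P_l\rho)\rho_l$ is at most that of the detector $P$.
\item[(d)] Every process with $\|LX-I\|_\infty\le2/5$ has $\kappa\le1/2$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
(a) The joint spectral measurement gives $\sS=\sA$. Take $\sM=\sA$.

(b) Let $\lambda_l=\lambda_{\min}(P_l)$ and $\eta=\eta(P)$. We may assume $0<\eta<1$. Use the basis $E_l=|l\rangle\langle l|$ and take
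\[
Q_x=(P_x-\lambda_xI)/\eta,\qquad t_x(l)=\lambda_l+\eta\delta_{xl},\qquad\sM=\sD .
\]
For $v=(v_l)$ with $v_l\in\mathbb C^d$, completing the square gives
\[
v^\dagger(\sD-\sA)v=\min_w\sum_l(v_l-w)^\dagger P_l(v_l-w),\qquad
v^\dagger(\sS-\sA)v=\eta^2\min_w\sum_l(v_l-w)^\dagger Q_l(v_l-w).
\]
Since $\eta Q_l\le P_l$, we obtain $\sS-\sA\le\eta(\sD-\sA)$.

(c) Apply the congruence by the real matrix $T_{li}=\Tr(\rho_lE_i)$ to \eqref{eq:kappa} for $P$. It preserves symmetry, and it turns the readout and the matrix $\sA$ of $P$ into those of the process. The matrix $\sD$ of the process exceeds the transformed $\sD$ by $\sum_lC_l\otimes P_l$, where $C_l=(\Tr(\rho_lE_iE_j)-T_{li}T_{lj})_{ij}\ge0$.

(d) Put $\epsilon=2/5$ and use a standard basis. Then $LX-I=\sum_{i\ge1}E_i\otimes F_i^T$. Squaring and applying $\tau$ to the first factor gives $H:=\sum_{i\ge1}F_i^2\le\epsilon^2I$. Also $X\ge(1-\epsilon)I/L$, so the reduced matrix satisfies $\sD\ge(1-\epsilon)I$. For $x\in\{\pm1\}^\nu$ set
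\[
Q_x=2^{-\nu-1}\Big(I+\epsilon^{-1}\sum_{i\ge1}x_iF_i\Big)^2,\qquad t_x(i)=\epsilon x_i\quad(i\ge1).
\]
These operators sum to $(I+H/\epsilon^2)/2\le I$. Complete them by one outcome with $t(i)=0$ for $i\ge1$. Averaging over the signs shows that this is a readout and that
\[
(2\sS-\sA)_{ij}=\delta_{ij}(\epsilon^2I+H-2F_i^2)+F_jF_i\qquad(i,j\ge1).
\]
Moreover, $\sum_{i,j}\langle F_jv_i,F_iv_j\rangle\le\sum_{i,j}\|F_jv_i\|^2\le\epsilon^2\|v\|^2$. Hence $\sA\le2\sS-\sA\le3\epsilon^2I\le(1-\epsilon)I$. The reduced matrix $\sM=(1-\epsilon)I$ therefore satisfies \eqref{eq:kappa} with $\kappa=1/2$.
\end{IEEEproof}

\section{A squeezed-probe protocol}\label{sec:alg}
Spin squeezing is a standard way to suppress probe fluctuations \cite{uk,zj,len}, and it has been proposed for several parameters \cite{lin}. We apply it to an arbitrary design through the Holstein--Primakoff correspondence \cite{hp}.

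\subsection{Algorithm design}
Fix a design with response $I$. By spectral decomposition, assume that $\omega_m=|\psi_m\rangle\langle\psi_m|$ and $q_m>0$. Put $F_m^a=\Phi(O_m^a)$, and shift the observables so that $F_m^a\psi_m\perp\psi_m$. Choose real symmetric matrices $V>\Zo$ and $U<\Zi$.

\emph{Step 1: squeezed modes.} On the bosonic Fock space over $\bigoplus_m\psi_m^\perp$, define
\[
\xi_a=\sum_m\sqrt{q_m}\,\big[b_m(F_m^a\psi_m)+b_m^\dagger(F_m^a\psi_m)\big],
\]
where $[b_m(u),b_{m'}^\dagger(v)]=\delta_{mm'}\langle u,v\rangle$. Then $[\xi_a,\xi_b]=2\ii\Im\Zi_{ab}$. Lemma~\ref{lem:gauss}, with $W=\Re\Zi-U$, gives a state of bounded particle number such that
\begin{equation}\label{eq:sq}
\big(\langle\xi_a\xi_b\rangle\big)_{ab}\le\Zi-U .
\end{equation}

\emph{Step 2: the probe.} For large $n$, form groups of $n_m=\lfloor q_mn\rfloor$ input systems. The symmetric subspace of group $m$ is the part of the Fock space over $\psi_m^\perp$ with at most $n_m$ particles, the remaining systems being in $\psi_m$. This identifies the state of Step 1 with a probe $\sigma_n$ on at most $n$ systems.

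\emph{Step 3: measurement.} Let $T^a=n^{-1}\sum_kO^a_{m(k)}$, where the $k$th term acts on output $k$ and $m(k)$ is its group. For a detector, the $T^a$ are functions of the outcomes and are simply recorded. Otherwise, center them and measure them jointly on several copies of the output state, as in Lemma~\ref{lem:read}.

\emph{Step 4: estimation.} Repeat the experiment and invert the mean of the statistic, as in Lemma~\ref{lem:rep}.

\subsection{Error analysis}
\begin{theorem}\label{thm:up}
Under Assumption~\ref{ass}, $\Rup\le\mathcal C$.
\end{theorem}
\begin{IEEEproof}
\subsubsection{Error in Steps 1 and 2}
Let $\hat N_m$ be the particle number of group $m$. The sum of $F_m^a$ over that group equals
\[
b_m^\dagger(F_m^a\psi_m)\sqrt{n_m-\hat N_m}+\sqrt{n_m-\hat N_m}\;b_m(F_m^a\psi_m)
\]
plus the second quantization of the compression of $F_m^a$ to $\psi_m^\perp$. The particle number is bounded independently of $n$. Hence $\hat F^a=n^{-1/2}\sum_kF^a_{m(k)}$ acts on the support of $\sigma_n$ as $\xi_a+O(n^{-1/2})$. The marginal $\sigma_n^{(k)}$ of a system in group $m$ has overlap $1-\langle\hat N_m\rangle/n_m$ with $\psi_m$, so it tends to $\omega_m$.

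Let $\rho_\theta$ be the output state. The convergence of the marginals gives $J_n:=(\partial_b\Tr(\rho_\theta T^a))_{ab}\to I$. Separating equal and distinct sites gives
\[
n\Tr(\rho_{\theta_0}T^aT^b)=\Tr(\sigma_n\hat F^a\hat F^b)+\frac1n\sum_k\Tr\Big[\sigma_n^{(k)}\big(\Phi(O^a_{m(k)}O^b_{m(k)})-F^a_{m(k)}F^b_{m(k)}\big)\Big].
\]
The right side tends to $\langle\xi_a\xi_b\rangle+\Zo_{ab}-\Zi_{ab}$. By \eqref{eq:sq} and $\Zo<V$, for large $n$ we have
\begin{equation}\label{eq:Y}
\big(\Tr(\rho_{\theta_0}T^aT^b)\big)_{ab}<(V-U)/n .
\end{equation}
Centering the $T^a$ preserves this inequality.

\subsubsection{Error in Step 3}
For a detector we obtain a statistic with response $J_n$ and second moment at most $(V-U)/n$. In the other cases, Lemma~\ref{lem:read} on $s$ copies of $\rho_\theta$ gives a statistic with response $J_n+o(1)$ and second moment at most $(V-U+o(1))/(ns)$ as $s\to\infty$. This takes at most $ns$ uses.

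\subsubsection{Error in Step 4}
Lemma~\ref{lem:rep} now gives $\Rup\le\Tr[J_n^{-1}(V-U)J_n^{-T}]$. Let $n\to\infty$. Then take the infimum over $U,V$ using \eqref{eq:UV}, and finally over designs.
\end{IEEEproof}

\begin{remark}
In full tomography, prior knowledge of $\theta_0$ is unnecessary. Fix $\epsilon>0$ and a compact set $\mathcal K$ of full-rank devices. By Theorem~\ref{thm:up} and Lemma~\ref{lem:stab}(a), each point of $\mathcal K$ is the center of a ball on which some protocol has $N\cdot\mathrm{MSE}\le\mathcal C(\theta)+\epsilon$ for large $N$. Finitely many of the half-radius balls cover $\mathcal K$. Linear inversion from $\lceil\sqrt N\rceil$ individual uses selects a ball containing $\theta$, except with probability $e^{-\Omega(\sqrt N)}$. Run the protocol of that ball on the remaining uses, and project the estimate onto the compact convex set of devices. The result is physical and has $N\cdot\mathrm{MSE}\le\mathcal C(\theta)+2\epsilon$ throughout $\mathcal K$ for large $N$.
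\end{remark}

\section{Optimality among all entangled probes}\label{sec:opt}
\subsection{Reduction to a single use}
To analyze one use in an entangled round, we imagine that all the other inputs are measured by a readout instead of entering the device. This preserves the response but introduces extra noise. We control that noise by an expansion over subsets of the uses, an operator analogue of Hoeffding's decomposition \cite{hoeffding}.

\begin{lemma}\label{lem:round}
Suppose that \eqref{eq:kappa} holds at $\theta$. Consider any round with $n$ uses and any statistic $g(y)\in\mathbb R^p$. There is a list of total weight $n$ that has the same response as $g$ at $\theta$ and cost at most $\gamma(\kappa)\,\E_\theta\|g\|^2$.
\end{lemma}
\begin{IEEEproof}
\subsubsection{Second moments}
Write $\Gamma=\E_\theta gg^T$, and expand
\[
O^a:=\sum_yg_a(y)G_y=\sum_{\mathbf i}o^a_{\mathbf i}\,E_{i_1}\otimes\cdots\otimes E_{i_n}
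\]
with real coefficients. For a block matrix $\mathsf K$ indexed by strings $\mathbf i,\mathbf j$, with blocks acting on $(\mathbb C^d)^{\otimes n}$, define the $p\times p$ matrix
\[
[\mathsf K]_{ab}=\sum_{\mathbf i,\mathbf j}o^a_{\mathbf i}o^b_{\mathbf j}\Tr(\sigma\mathsf K_{\mathbf i\mathbf j}).
\]
The map $\mathsf K\mapsto[\mathsf K]$ is linear and positive. It sends tensor products of symmetric block matrices to real symmetric matrices.

For $z\in\mathbb C^p$, put $\Delta_y=\sum_az_a(g_a(y)I-O^a)$. Taking the expectation of $\sum_y\Delta_y^\dagger G_y\Delta_y\ge0$ in the output state gives the first inequality in
\begin{equation}\label{eq:G}
\Gamma\ge[\sD^{\otimes n}]\ge[\sM^{\otimes n}].
\end{equation}
The second follows from $0\le\sM\le\sD$.

\subsubsection{The list}
For each site $k$ and each string $\mathbf x=(x_h)_{h\ne k}$ of readout outcomes, define
\[
q_{k\mathbf x}\,\omega_{k\mathbf x}=\Tr_{\ne k}\Big[\sigma\Big(I_k\otimes\bigotimes_{h\ne k}Q_{x_h}\Big)\Big],\qquad
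O^a_{k\mathbf x}=\sum_{\mathbf i}o^a_{\mathbf i}\,E_{i_k}\prod_{h\ne k}t_{x_h}(i_h).
\]
The weights sum to one for each $k$. Since $\sum_xt_x(i)Q_x=F_i$, the response of this list is
\[
\sum_k\sum_{\mathbf i}o^a_{\mathbf i}\Tr\big[\sigma\,F_{i_1}\otimes\cdots\otimes\partial_bF_{i_k}\otimes\cdots\otimes F_{i_n}\big]=\partial_b\E_\theta g_a .
\]
Put $\mathcal L(\mathsf K)=\sum_{k=1}^n\sS^{\otimes(k-1)}\otimes\mathsf K\otimes\sS^{\otimes(n-k)}$. Summing over $\mathbf x$ in the same way gives
\begin{equation}\label{eq:Z}
\Zo=[\mathcal L(\sD)],\qquad\Zi=[\mathcal L(\sA)].
\end{equation}

\subsubsection{Two operator inequalities}
By \eqref{eq:kappa}, $0\le\sS\le\sM\le\sD$. Telescoping yields
\begin{equation}\label{eq:one}
\sD^{\otimes n}-\sM^{\otimes n}=\sum_k\sD^{\otimes(k-1)}\otimes(\sD-\sM)\otimes\sM^{\otimes(n-k)}\ge\mathcal L(\sD-\sM).
\end{equation}
Next let $\mathsf G=\sM-\sA\ge0$. For $T\subseteq\{1,\dots,n\}$, let $\mathsf H_T\ge0$ be the tensor product with $\mathsf G$ on the sites in $T$ and $\sA$ elsewhere. Then $\sM^{\otimes n}=\sum_T\mathsf H_T$. Substituting $\sS\le\sA+\kappa\mathsf G$ and expanding gives
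\begin{equation}\label{eq:two}
\mathcal L(\sM-\sA)\le\sum_{T\ne\emptyset}|T|\,\kappa^{|T|-1}\,\mathsf H_T\le\gamma(\kappa)\,\sM^{\otimes n}.
\end{equation}
Here $\mathsf H_T$ arises once for each choice of the distinguished site $k\in T$, and each other site of $T$ contributes a factor $\kappa$.

\subsubsection{The cost}
Define the real symmetric matrices
\[
V=[\mathcal L(\sM)]+\Gamma-[\sM^{\otimes n}],\qquad U=[\mathcal L(\sM)]-\gamma(\kappa)[\sM^{\otimes n}].
\]
By \eqref{eq:G}--\eqref{eq:two}, $V\ge\Zo$ and $U\le\Zi$. Finally,
$V-U=\Gamma+(\gamma(\kappa)-1)[\sM^{\otimes n}]\le\gamma(\kappa)\Gamma$, and \eqref{eq:UV} completes the proof.
\end{IEEEproof}

\subsection{The precision limit}
\begin{theorem}\label{thm:low}
Let Assumption~\ref{ass} hold, and suppose that $\kappa=\kappa(\Phi_{\theta_0})<1$. Then
\begin{equation}\label{eq:main}
\mathcal C/\gamma(\kappa)\le\Rlo\le\Rup\le\mathcal C .
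\end{equation}
For every finite $N$, an estimator that is locally unbiased at $\theta_0$ has MSE at least $\mathcal C/(\gamma(\kappa)N)$ there. In particular,
\[
\mathcal R=\mathcal C
\]
whenever $\kappa\le1/2$. This holds if $\Phi_{\theta_0}$ is
\begin{enumerate}
\item[(a)] a state, or a detector with commuting elements;
\item[(b)] a detector of efficiency at most $1/2$;
\item[(c)] a measure-and-prepare process whose measurement is as in (a) or (b); or
\item[(d)] a process with $\|LX-I\|_\infty\le2/5$.
\end{enumerate}
\end{theorem}

These conditions concern only the true device. For example, a model through a commuting detector may contain noncommuting ones, as in full tomography with $L\ge3$.

\begin{IEEEproof}
\subsubsection{Adaptive rounds}
Fix a deterministic protocol, an estimator, and a point $\theta$ with $\kappa(\Phi_\theta)<1$. The protocol is a finite tree. At each nonterminal history $h$, with $n_h$ uses in the next round, set
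\[
g_h(y)=\E_\theta[\hat\theta\mid h,y]-\E_\theta[\hat\theta\mid h].
\]
The conditional means are defined by backward recursion, and we regard $g_h$ as a fixed statistic of that round. Let $R_h$ be its response and $J_\theta$ the response of $\hat\theta$. The product rule, orthogonality of martingale differences, and the budget give
\[
\sum_h{\Pr}_\theta(h)R_h=J_\theta,\qquad
\sum_h{\Pr}_\theta(h)\,\E_\theta\big[\|g_h\|^2\mid h\big]\le\E_\theta\|\hat\theta-\theta\|^2,\qquad
\sum_h{\Pr}_\theta(h)\,n_h\le N .
\]
Apply Lemma~\ref{lem:round} at each $h$, multiply the weights by $\Pr_\theta(h)$, and concatenate the lists. Dividing all weights by $N$ and multiplying all observables by $N$ gives a design with response $J_\theta$. By continuity of $\gamma$,
\begin{equation}\label{eq:info}
\phi_\theta(J_\theta)\le\gamma(\kappa(\Phi_\theta))\,N\,\E_\theta\|\hat\theta-\theta\|^2 .
\end{equation}
Taking $J_{\theta_0}=I$ proves the finite-$N$ claim. It extends to randomized protocols by convexity of $\phi_{\theta_0}$.

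\subsubsection{Biased estimators}
We use the integration by parts behind the van Trees inequality \cite{gl}. Fix $\gamma'>\gamma(\kappa)$. By \eqref{eq:info} and Lemma~\ref{lem:stab}, for all sufficiently small $r$, independently of the protocol,
\[
\phi_{\theta_0}(J_\theta)\le\gamma'N\,\E_\theta\|\hat\theta-\theta\|^2\qquad(\|\theta-\theta_0\|\le r).
\]
Let $\pi$ be a smooth density supported in this ball, with $\mathcal I_\pi=\int\|\nabla\pi\|^2/\pi<\infty$. Let $B$ be the Bayes risk and $\bar J=\int\pi J_\theta$. Jensen's inequality gives $\phi_{\theta_0}(\bar J)\le\gamma'NB$. Integration by parts gives
\[
\bar J-I=-\int(\E_\theta\hat\theta-\theta)\,\nabla\pi(\theta)^T\,d\theta ,
\]
so $\|\bar J-I\|\le\sqrt{B\mathcal I_\pi}$. Since $\sqrt{\phi_{\theta_0}}$ is a seminorm, there is a constant $K$, depending only on the model, such that
\[
\sqrt{\mathcal C}\le\sqrt{NB}\,\Big(\sqrt{\gamma'}+K\sqrt{\mathcal I_\pi/N}\Big).
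\]
This lower bound on $B$ holds for every deterministic protocol, and hence for their mixtures. The worst-case risk is at least $B$. Let $N\to\infty$, then $r\downarrow0$, then $\gamma'\downarrow\gamma(\kappa)$. Together with Theorem~\ref{thm:up}, this proves \eqref{eq:main}. Cases (a)--(d) follow from Proposition~\ref{prop}.
\end{IEEEproof}

\begin{remark}
For detectors, the gain over individual probes is bounded independently of the dimension. Let $\mathcal C_{\rm ind}$ be the best Cram\'er--Rao constant over ensembles of individual probes. In the notation of Proposition~\ref{prop}(b), shift each observable so that $\sum_l\lambda_lO(l)=0$. Then $\Phi(O)^2\le\eta^2\sum_lO(l)^2Q_l\le\eta\,\Phi(O^2)$, so $\cost\ge(1-\eta)\Tr\Zo$. A design with response $I$ is itself an individual experiment, so $\Tr\Zo\ge\mathcal C_{\rm ind}$. Therefore $\Rlo\ge(1-\eta)\,\mathcal C_{\rm ind}/\gamma(\kappa)$.
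\end{remark}

\section{Sharpness of the efficiency threshold}\label{sec:sharp}
The coefficient $k\kappa^{k-1}$ in \eqref{eq:two} has a physical meaning. Entangling $k$ probes can multiply the information per use by $k$, provided that the other $k-1$ probes are also detected. We now construct detectors for which this happens while squeezing gains nothing.

\begin{theorem}\label{thm:sharp}
Fix $\eta\in(0,1)$. Over all detector models that satisfy Assumption~\ref{ass} and have efficiency at most $\eta$ at $\theta_0$, with $d$ and $L$ arbitrary,
\[
\sup\mathcal C/\Rup=\sup\mathcal C/\Rlo=\max_{k\ge1}k\eta^{k-1}.
\]
The supremum is approached by one-parameter models, and also by full tomography with suitably weighted MSE. Restricted to $d=2$, it is at least $2\eta$. Thus, for every $\eta>1/2$, some qubit detector model of efficiency at most $\eta$ has $\Rup<\mathcal C$.
\end{theorem}
\begin{IEEEproof}
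The upper bound follows from Theorem~\ref{thm:low} and Proposition~\ref{prop}(b).

\subsubsection{The detectors}
Let $d\ge2$ and $0<\theta<1$. Let $u$ range over the unit sphere of $\mathbb C^d$, with uniform probability measure $\mu$. Consider
\[
P_\theta(\mathrm du)=\eta\big[(1-\theta)I+\theta d\,|u\rangle\langle u|\big]\mu(\mathrm du),\qquad P_\theta(\text{loss})=(1-\eta)I .
\]
Partitioning the sphere into finitely many cells of positive measure gives a finite, full-rank detector of efficiency at most $\eta$. For a unit vector $\psi$, let $Y_d=d|\langle u|\psi\rangle|^2$ and
\[
h_d(t)=\E\frac{(Y_d-1)^2}{1+t(Y_d-1)},\qquad h(t)=\int_0^\infty\frac{(y-1)^2e^{-y}}{1-t+ty}\,dy .
\]
Before partitioning, every individual pure probe has Fisher information $\eta h_d(\theta)$. As $d\to\infty$, $Y_d$ converges in distribution to a standard exponential variable $Y$, and $\E Y_d^2\le2$. The integrand defining $h_d$ grows linearly, so $h_d(t)\to h(t)$ for $0<t<1$. Splitting the integral at $y=1$ gives
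\begin{equation}\label{eq:log}
h(t)=\log\frac1{1-t}+O(1)\qquad(t\uparrow1).
\end{equation}

\subsubsection{A lower bound on $\mathcal C$}
For a bounded real function $f$ of the outcome, put
\[
\mathcal N(f)=\langle\psi|\Phi(f^2)-\Phi(f)^2|\psi\rangle,\qquad r(f)=\langle\psi|\partial_\theta\Phi(f)|\psi\rangle .
\]
The form $\mathcal N$ is nonnegative and quadratic, and $r$ is linear. Both are invariant under the unitaries that fix $\psi$. Averaging $f$ over this group therefore preserves $r$ and does not increase $\mathcal N$. For invariant $f$, the vector $\Phi(f)\psi$ is fixed by the group, so it is a multiple of $\psi$. Then $\mathcal N(f)$ is the ordinary variance of $f$. The Cram\'er--Rao inequality now gives $r(f)^2\le\eta h_d(\theta)\mathcal N(f)$, first for invariant $f$ and hence for all $f$.

A design for the partitioned detector consists of step functions $f_m$ and states that we may take pure. If its response is one, then $1\le\sum_mq_mr(f_m)^2\le\eta h_d(\theta)\cost$. Thus, for every partition,
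\begin{equation}\label{eq:Clow}
\mathcal C\ge\frac1{\eta\,h_d(\theta)} .
\end{equation}

\subsubsection{An upper bound on $\Rup$}
For a probe $\Psi\in(\mathbb C^d)^{\otimes k}$, the outcomes without loss have density $\eta^k\varrho_\theta$, where
\[
\varrho_\theta(\mathbf u)=\sum_{T\subseteq\{1,\dots,k\}}\theta^{|T|}(1-\theta)^{k-|T|}\,Y_T,\qquad
Y_T=d^{|T|}\langle\Psi|\bigotimes_{j\in T}|u_j\rangle\langle u_j|\;|\Psi\rangle .
\]
They contribute the Fisher information $\mathcal I(\Psi)=\eta^k\int(\partial_\theta\varrho_\theta)^2/\varrho_\theta\,d\mu^{\otimes k}$. The density and its derivative are continuous, and $\varrho_\theta\ge(1-\theta)^k$. So sufficiently fine partitions retain this information up to any $\epsilon>0$. Lemma~\ref{lem:rep}, applied to the score, then gives
\begin{equation}\label{eq:Rup}
\Rup\le k/(\mathcal I(\Psi)-\epsilon).
\end{equation}

Choose $\Psi$ uniformly at random. By unitary invariance, we may compute $\E\,\mathcal I(\Psi)$ with every $u_j$ equal to the first basis vector. Write $\Psi$ as a normalized standard complex Gaussian vector. Then $Y_T$ is an average of $d^{k-|T|}$ independent exponential variables, divided by the average of all $d^k$ of them. As $d\to\infty$, $Y_T\to1$ in probability for every proper subset $T$, while the full set gives $Y$ in distribution. Hence
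\[
(\varrho_\theta,\partial_\theta\varrho_\theta)\longrightarrow\big(1+\theta^k(Y-1),\;k\theta^{k-1}(Y-1)\big)
\]
in distribution. By Fatou's lemma, $\liminf_d\E\,\mathcal I(\Psi)\ge\eta^kk^2\theta^{2k-2}h(\theta^k)$.

Take $d$ large, a probe with at least the average information, and a fine partition. By \eqref{eq:Clow} and \eqref{eq:Rup},
\[
\sup\mathcal C/\Rup\ge k\eta^{k-1}\,\theta^{2k-2}\,\frac{h(\theta^k)}{h(\theta)} .
\]
By \eqref{eq:log}, the right side tends to $k\eta^{k-1}$ as $\theta\uparrow1$.

\subsubsection{Qubits}
Take $d=k=2$ and let $\Psi$ be the singlet. In terms of Bloch vectors, $\varrho_\theta=1-\theta^2\,\vec u_1\cdot\vec u_2$. Both $\vec u_1\cdot\vec u_2$ and $Y_2-1$ are uniform on $[-1,1]$. Hence $\mathcal I(\Psi)=4\eta^2\theta^2h_2(\theta^2)$, and $h_2(t)=\frac12\log\frac1{1-t}+O(1)$. The ratio of \eqref{eq:Clow} to \eqref{eq:Rup} therefore approaches $2\eta$.

\subsubsection{Full tomography}
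Fix one of these finite models, with probe $\Psi$. Let $\zeta$ be affine coordinates for all detectors with the same outcomes, and let $b=d\zeta/d\theta$. Form a round from many copies of $\Psi$ and one copy each of $d^2$ linearly independent individual probes. Its Fisher matrix per use, $\mathcal F$, is positive definite. The number $\beta=b^T\mathcal Fb$ is as close as we wish to the one-parameter information per use of $\Psi$.

Put $w=\mathcal Fb/\beta$ and $W=ww^T+\epsilon I$. Lemma~\ref{lem:rep} bounds the weighted $\Rup$ by $\Tr(W\mathcal F^{-1})=1/\beta+O(\epsilon)$. Now take any design with response $I$ for $\zeta$. The observables $\sum_aw_aO_m^a$ form a design for $\theta$ with response $w^Tb=1$. Its cost is $w^T(\Zo-\Zi)w$, which is at most the weighted cost of the original design. So \eqref{eq:Clow} also holds for the weighted $\mathcal C$. Letting $\epsilon\downarrow0$ gives the same ratios.
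\end{IEEEproof}

\section{Illustrative examples}\label{sec:ex}
\subsection{Two-outcome detectors}
Every two-outcome detector has commuting elements, so $\mathcal R=\mathcal C$ under Assumption~\ref{ass}. Up to shifts, $O_m^a=c_{m,a}|1\rangle\langle1|$. Put $\mu_m(\theta)=\Tr(\omega_mP_1)$. The cost is $\sum_mq_m\|c_m\|^2\Tr[\omega_mP_1(I-P_1)]$, and the constraint is $\sum_mq_mc_m\nabla\mu_m^T=I$. Weighted least squares gives
\begin{equation}\label{eq:bin}
\mathcal R=\inf_{\{q_m,\omega_m\}}\Tr\Bigg[\bigg(\sum_mq_m\frac{\nabla\mu_m\nabla\mu_m^T}{\Tr[\omega_mP_1(I-P_1)]}\bigg)^{-1}\Bigg].
\end{equation}
The constant $\mathcal C_{\rm ind}$ has the same form, with the larger denominator $\mu_m(1-\mu_m)$. The whole benefit of entanglement is thus to remove the variance of the operator $P_1$ in the probe.

Consider full tomography at $P_1=\epsilon I+(1-2\epsilon)\Pi$, where $\Pi$ is a projector and $0<\epsilon\le1/2$ is the readout error. The denominator in \eqref{eq:bin} is $\epsilon(1-\epsilon)$. So $\mathcal R=2\epsilon(1-\epsilon)\inf\Tr\mathcal F^{-1}$, where $\mathcal F(H)=\sum_mq_m\omega_m\Tr(\omega_mH)$ acts on Hermitian matrices. In an orthonormal basis containing $I/\sqrt d$, the corresponding diagonal entry of $\mathcal F$ is at most $1/d$, and the others sum to at most $1-1/d$. Hence $\Tr\mathcal F^{-1}\ge d+(d^2-1)^2/(1-1/d)$, with equality for a weighted projective $2$-design. We obtain
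\begin{equation}
\mathcal R=2\epsilon(1-\epsilon)\,d^2(d^2+d-1).
\end{equation}

For a qubit this is $40\epsilon(1-\epsilon)$. Let $\Pi=|0\rangle\langle0|$. An individual probe with Bloch vector $w$ carries total Fisher information $(w_x^2+w_y^2)/(1-(1-2\epsilon)^2w_z^2)\le1$ about the two off-diagonal parameters, so $\mathcal C_{\rm ind}\ge4$. At $\epsilon=0.01$, collective probing therefore lowers the asymptotic MSE more than tenfold. This is consistent with the absence of an advantage found in \cite{das} for phase-insensitive models, where the off-diagonal entries are known.

\subsection{Processes with local two-outcome readouts}
Suppose that each output of an arbitrary process $\mathcal E_\theta$ is measured by a POVM $\{M^s,I-M^s\}$, chosen before the round from a finite menu. This is equivalent to probing the two-outcome detector $P_1=\bigoplus_s\mathcal E_\theta^\dagger(M^s)$, because coherences between the blocks have no effect. If that detector model satisfies Assumption~\ref{ass}, then \eqref{eq:bin} is the exact limit over all entangled inputs. The process itself need not be very noisy.

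\subsection{Phase estimation under depolarization}
Let $\mathcal E_\theta(\rho)=v\,e^{-\ii\theta\sigma_z/2}\rho\,e^{\ii\theta\sigma_z/2}+(1-v)I/2$, with $0<v<1$ and $\theta_0=0$. An observable $\vec x\cdot\vec\sigma$ has cost $(1-v^2)\|\vec x\|^2$ and response at most $v\|\vec x\|$, and equality is possible. So $\mathcal C=(1-v^2)/v^2$, the value obtained in \cite{kcd} with symmetric probes.

In the Pauli basis, the reduced matrix satisfies $\sD\ge(1-v)I$. Measuring a uniformly random Pauli operator is a readout with $\sS=3v^2I$. Thus $\sM=(1-v)I$ gives $\kappa\le1/2$ when $6v^2\le1-v$, that is, when $v\le1/3$. In this range $\mathcal R=(1-v^2)/v^2$ over all reference-free protocols. This is strictly above the reference-assisted value $(1-v)(1+2v)/(2v^2)$ \cite{dkg,zj}.

Some restriction on $v$ is necessary. Apply Theorem~\ref{thm:up} to $\mathcal E_\theta^{\otimes2}$, with probe $(|00\rangle+|11\rangle)/\sqrt2$ and observable $\sigma_x\otimes\sigma_y+\sigma_y\otimes\sigma_x$. The response is $4v^2$ and the cost is $2(1-v^2)(1+2v^2)$. Counting both uses gives $\Rup\le(1-v^2)(1+2v^2)/(4v^4)$, which is below $\mathcal C$ when $v>1/\sqrt2$.

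\subsection{The three-outcome detector of Ref.~\cite{xiao}}
In that qubit example, $P_1$ and $P_2$ have eigenvalues $(0.4,0.1)$ and $(0.5,0.1)$. Depending on their eigenbases, $\lambda_{\min}(P_3)$ lies between $0.1$ and $0.4$, so $0.4\le\eta(P)\le0.7$. Theorem~\ref{thm:low} gives the collective limit exactly when $\eta(P)\le1/2$, and within the factor $\gamma(0.7)=1.47$ in every case.

\section{Conclusion}\label{sec:con}
We extended the Holevo bound to a constant $\mathcal C$ that reference-free collective tomography attains for full-rank states, detectors and processes. It is the exact local asymptotic minimax constant whenever the incompatibility ratio is at most $1/2$. For detectors, we also found the exact worst-case factor by which it can fail at each efficiency.

For a given detector with ratio above $1/2$, our results fix the limit only up to the factor $\gamma(\kappa)$. Our converse does not apply to processes with $\kappa=1$, and rank-deficient devices are outside our assumptions. These cases, and the number of entangled probes needed to approach $\mathcal C$, are left for future work.

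\appendices
\section{Several lemmas}
\begin{lemma}\label{lem:gauss}
Let $\xi_1,\dots,\xi_p$ be real linear combinations of the quadratures of finitely many bosonic modes, with $[\xi_a,\xi_b]=2\ii K_{ab}$. Let $W$ be real symmetric with $W+\ii K>0$. Then some state of bounded particle number has $(\Re\langle\xi_a\xi_b\rangle)_{ab}\le W$.
\end{lemma}
\begin{IEEEproof}
Write $\xi=B^Tr$, where the quadratures satisfy $[r_i,r_j]=2\ii\Omega_{ij}$, so that $K=B^T\Omega B$. Choose $W'=W-\epsilon I$ with $\epsilon>0$ and $W'+\ii K>0$. Then $W'>0$. Put $H=BW'^{-1}B^T+\delta I$. At $\delta=0$, the spectral radius of $\Omega H$ equals that of $W'^{-1}K$, which is below one. It remains below one for small $\delta>0$, and therefore $H^{-1}+\ii\Omega>0$. Every real symmetric matrix with this property is the covariance matrix of a centered Gaussian state \cite{holevo}. In that state, $\Re\langle\xi\xi^T\rangle=B^TH^{-1}B\le W'$. The mean particle number is finite, so truncating at a large particle number and normalizing changes the second-moment matrix by less than $\epsilon$ in norm.
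\end{IEEEproof}

The next lemma is a form of the known attainability of the Holevo bound \cite{hm,yfg}. We include a proof with an Arthurs--Kelly pointer \cite{ak}; see \cite{tsang} for a related construction.

\begin{lemma}\label{lem:read}
Let $\rho_\theta$ be a continuously differentiable family of finite-dimensional states. Let $T^a$ be Hermitian with $\Tr(\rho_{\theta_0}T^a)=0$. Put $J_{ab}=\partial_b\Tr(\rho_\theta T^a)$ and $Z_{ab}=\Tr(\rho_{\theta_0}T^aT^b)$, and let $W>Z$ be real symmetric. There are finite POVMs on $s$ copies, with statistics $g$, that have response $J+o(1)$ and satisfy $s\,\E gg^T\le W+o(1)$ as $s\to\infty$.
\end{lemma}
\begin{IEEEproof}
Take a pointer with positions $y_a$ and momenta $\pi_a$, where $[y_a,\pi_b]=\ii\delta_{ab}$. Let $K=\Im Z$ and $\xi_a=y_a+\sum_bK_{ab}\pi_b$. Then $[\xi_a,\xi_b]=-2\ii K_{ab}$. By Lemma~\ref{lem:gauss}, prepare the pointer with $\Re\langle\xi\xi^T\rangle\le W-\Re Z$. All its moments are finite. Let $\hat T^a=s^{-1/2}\sum_{j=1}^sT^a_j$. Apply $\exp(-\ii\sum_a\pi_a\hat T^a)$ and measure $y$. In the Heisenberg picture, the measured operators are
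\begin{align}
y_a'&=y_a+\frac1{\sqrt s}\sum_j\int_0^1e^{\ii t\pi\cdot T_j/\sqrt s}\,T_j^a\,e^{-\ii t\pi\cdot T_j/\sqrt s}\,dt\label{eq:ptr}\\
&=y_a+\hat T^a+\frac\ii2\sum_b\pi_b\,\frac1s\sum_j[T_j^b,T_j^a]+O\big(\|\pi\|^2/\sqrt s\big).\nonumber
\end{align}
The averaged commutator has mean $-2\ii K_{ab}$ and variance $O(1/s)$. So $y_a'-\xi_a-\hat T^a\to0$ in mean square. The $\hat T^a$ are centered and independent of the pointer, and hence the second moment of the outcome is at most $W+o(1)$.

Set $g=y'/\sqrt s$. By \eqref{eq:ptr}, $\E_\theta g_a$ is a constant plus $\Tr[\rho_\theta(T^a+O(s^{-1/2}))]$, where the error operator does not depend on $\theta$. The response therefore tends to $J$. Finally, round $g$ to a sufficiently large and fine finite grid. By dominated convergence, this changes its first- and second-moment operators arbitrarily little.
\end{IEEEproof}

\begin{lemma}\label{lem:rep}
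Suppose that a round with at most $n$ uses has a statistic $g$ with invertible response $J$ and $\E gg^T\le\Gamma$ at $\theta_0$. Then $\Rup\le n\Tr(J^{-1}\Gamma J^{-T})$.
\end{lemma}
\begin{IEEEproof}
Replacing $g$ by $J^{-1}g$, assume $J=I$. On the ball of radius $r$ around $\theta_0$, the function $e(\theta)=\E_\theta g-\theta$ has a Lipschitz constant $\epsilon_r$ that tends to zero with $r$. Extend $e$ to $\mathbb R^p$ by composing it with the projection onto the ball. Let $\bar g$ be the mean of $\lfloor N/n\rfloor$ repetitions. By the contraction principle, $\hat\theta+e(\hat\theta)=\bar g$ has a unique solution. For $\theta$ in the ball, $\|\hat\theta-\theta\|\le\|\bar g-\E_\theta g\|/(1-\epsilon_r)$. The MSE is thus at most $\E_\theta\|g\|^2/(\lfloor N/n\rfloor(1-\epsilon_r)^2)$. Let $N\to\infty$ and then $r\downarrow0$.
\end{IEEEproof}

\begin{lemma}\label{lem:stab}
Under Assumption~\ref{ass}, as $\theta\to\theta_0$:
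\begin{enumerate}
\item[(a)] $\phi_{\theta_0}(R)\le(1+o(1))\,\phi_\theta(R)$, uniformly in $R$;
\item[(b)] $\limsup\kappa(\Phi_\theta)\le\kappa(\Phi_{\theta_0})$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Use reduced matrices in a standard basis. By \eqref{eq:full}, with primes referring to $\Phi'$,
\begin{equation}\label{eq:coer}
\sD-\sA=cI+(1-c)\sD'-(1-c)^2\sA'\ge cI .
\end{equation}
By continuity, $\sD-\sA\ge cI/2$ near $\theta_0$.

(a) Take a design with response $R$ and cost $K$ at $\theta$, and make its observables traceless. Then $s^2:=\sum_{m,a}q_m\tau((O_m^a)^2)\le2K/c$. At $\theta_0$, the same design has cost $K+o(1)s^2$ and a response $R'$ with $\|R'-R\|\le o(1)s$. Both error terms are uniform over designs, since $\sum_mq_m\le1$. Hence
\[
\sqrt{\phi_{\theta_0}(R)}\le\sqrt{\phi_{\theta_0}(R')}+\sqrt{\phi_{\theta_0}(R-R')}\le(1+o(1))\sqrt K .
\]

(b) The claim is trivial if $\kappa(\Phi_{\theta_0})=1$. Otherwise let \eqref{eq:kappa} hold at $\theta_0$, and fix $\kappa'\in(\kappa,1)$. By \eqref{eq:coer}, $\sD-\sS\ge(1-\kappa)cI$. Put
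\[
\alpha=1-\kappa/\kappa',\qquad\beta=\alpha(1-\kappa)c/2,\qquad\widetilde\sM=(1-\alpha)\sM+\alpha\sS+\beta I .
\]
The matrix $\widetilde\sM$ is symmetric, and
\[
\widetilde\sM-\sA\ge\beta I,\qquad\sD-\widetilde\sM\ge\beta I,\qquad\kappa'(\widetilde\sM-\sA)-(\sS-\sA)\ge\kappa'\beta I .
\]
These strict inequalities persist near $\theta_0$, provided that $\Phi_\theta$ has readouts with $\sS_\theta\to\sS$. To construct them, let $\delta=\|\theta-\theta_0\|$ and fix an informationally complete POVM $\{H_y\}$. Write $F_i(\theta)-F_i(\theta_0)=\sum_yu_y(i)H_y$ with real $u_y(i)=O(\delta)$. The POVM $\{(1-\delta)Q_x\}\cup\{\delta H_y\}$, with values $t_x(i)/(1-\delta)$ and $u_y(i)/\delta$ for $i\ge1$, is a readout for $\Phi_\theta$. It has $\sS_\theta=\sS/(1-\delta)+O(\delta)$. Thus $\kappa(\Phi_\theta)\le\kappa'$ near $\theta_0$.
\end{IEEEproof}

\end{document}
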